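# On Multiple Largest Singular Values in Subspaces of Matrices

Claude

*Autonomous unpublished manuscript*

We study how far the rank bounds of Bohnenblust and of Friedland and Loewy, made algorithmic by Ai, Huang, and Zhang, can be improved for the linear matrix inequality (LMI) describing the spectral norm ball of $p\times q$ matrices. Let $1\le s<p\le q$. For affine subspaces meeting the ball, the real dimension that forces a point of the ball with $s+1$ unit singular values is exactly $s(p+q-s)$, or twice this for complex matrices. Linear subspaces can need far less. We prove that dimension $sq+1$ forces a nonzero matrix whose $s+1$ largest singular values coincide, provided that $q$ is a power of two (real subspaces) or a prime power (complex subspaces), or $s=1$, or $q\ge 2p^4$. This is best possible, and in these cases it strengthens Flanders' theorem on spaces of bounded rank. For complex subspaces of arbitrary size the threshold is $(1+o(1))sq$ as $q\to\infty$. For symmetric or Hermitian matrices whose order is a power of two, at most $s^2+s+1$ dimensions beyond the Friedland–Loewy bound force multiplicity $s+1$ at both ends of the spectrum simultaneously. All results are existence statements.

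*Key words:* rank reduction; linear matrix inequality; multiple singular value; space of matrices

*MSC2020 subject classification:* Primary: 15A18, 90C22; secondary: 15A03, 55R40

---

**1. Introduction.** Low-rank solutions of an LMI correspond to multiple eigenvalues. An important instance is

$$\begin{bmatrix} I_p & X\\ X^{\mathrm H} & I_q\end{bmatrix}\succeq 0, \tag{1}$$

which says that the $p\times q$ matrix $X$ has spectral norm at most one. The corank of the matrix in (1) is the number of unit singular values of $X$. This number determines where the spectral norm is nonsmooth. By duality, it also governs the rank of the solutions in nuclear norm minimization (see Recht et al. [16]).

Barvinok [4] and Pataki [15] bounded the least rank in a feasible LMI system by counting dimensions of faces. Under mild conditions, one constraint more than this count allows can be accommodated; see Bohnenblust [6], Au-Yeung and Poon [3], and Barvinok [5]. An equivalent theorem of Friedland and Loewy [8] says that, for $1\le s\le n-2$, every space of real symmetric $n\times n$ matrices of dimension $sn-\binom s2$ contains a nonzero matrix whose largest eigenvalue has multiplicity at least $s+1$. Ai, Huang, and Zhang [2] gave a procedure for approximating such matrices. They regard them as degenerate vertices that no LMI system of this dimension can avoid, and their examples show that the bounds are tight for general systems.

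Those examples do not settle how much degeneracy is unavoidable in (1). Consider real matrices with $p\le q$. To force $s+1$ equal largest singular values, Theorem 3.5 of [2], applied in order $p+q$, needs a subspace of dimension $s(p+q)-\binom s2$. Counting dimensions of faces of the ball gives $s(p+q-s)+1$; for $s=p-1$ this is the count in Song and Xia [17]. We know of no earlier general improvement of these bounds. In the other direction, the matrices supported on $s$ rows form a space of dimension $sq$ in which even the rank never exceeds $s$. Flanders [7] proved that every larger space contains a matrix of rank at least $s+1$.

Our aim is to locate the threshold between these bounds. For affine subspaces the face count can be improved by exactly one constraint. For linear subspaces, under any of the conditions in Theorem 2.2, the threshold is that of Flanders: *the dimension that forces $s+1$ nonzero singular values already forces the $s+1$ largest to be equal.* For a triple largest singular value in real $16\times16$ matrices, the earlier arguments need dimension 63 or 61, and the true threshold is 33.

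Our main tools are classical. The characteristic class computation in Lemma 2.1 is of the kind introduced by Hopf [11] for bilinear maps and applied to spaces of constant rank by Sylvester [18]. Topological methods for multiple eigenvalues appear in Friedland et al. [9] and Agrachev [1]. The new step is to apply the constant-rank computation to truncated singular value decompositions, one for each spectral gap, and to combine the results by the Lusternik–Schnirelmann covering argument. In §2 we prove the bounds and give the matching examples. In §3 we derive consequences and return to general symmetric and Hermitian matrices.

**2. Sharp bounds on the dimension.** Let $\mathcal F$ be $\mathbb R$ or $\mathbb C$, and put $\beta=\dim_{\mathbb R}\mathcal F$. Throughout this section $1\le s<p\le q$. The singular values of $X\in\mathcal F^{p\times q}$ are $\sigma_1(X)\ge\dots\ge\sigma_p(X)$. We write $\|X\|=\sigma_1(X)$, $A\cdot B=\operatorname{Re}\operatorname{tr}(A^{\mathrm H}B)$, and $\|X\|_F^2=X\cdot X$. Let $\mathcal B=\{X\mid \|X\|\le1\}$. Unless a subspace is explicitly called real, it is $\mathcal F$-linear and its dimension is taken over $\mathcal F$.

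We begin with the counterpart for (1) of Theorem 2.4 of [2].

**Theorem 2.1.** *Let $\mathcal A$ be a real affine subspace of $\mathcal F^{p\times q}$ that meets $\mathcal B$. If its real codimension is at most $\beta(p-s)(q-s)$, then some $X\in\mathcal A$ satisfies $\sigma_1(X)=\dots=\sigma_{s+1}(X)=1$.*

*Proof.* Suppose not. Choose $X_0\in\mathcal A\cap\mathcal B$ with the largest number $j$ of unit singular values, so $j\le s$. After unitary changes of coordinates, $X_0=\operatorname{diag}(I_j,Z)$ with $\|Z\|<1$. If $j<s$, then $\beta(p-j)(q-j)$ exceeds the codimension, so $\mathcal A$ has a nonzero direction $\operatorname{diag}(0,\Delta)$. Moving along it until $\|Z+t\Delta\|=1$ increases $j$. Hence $j=s$.

Write $X_0=\operatorname{diag}(I_{s-1},Z_0)$, and put $a=p-s+1\ge2$ and $b=q-s+1$. The affine space

$$\mathcal A'=\{Z\in\mathcal F^{a\times b}\mid \operatorname{diag}(I_{s-1},Z)\in\mathcal A\}$$

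has real dimension at least $D=\beta(a+b-1)$. It misses the compact set $\mathcal C=\{Z\mid\sigma_1(Z)=\sigma_2(Z)=1\}$. For small $\epsilon>0$, its translate by $-\epsilon Z_0$ still misses $\mathcal C$. In this translate choose a $D$-dimensional affine subspace $\mathcal A''$ through $(1-\epsilon)Z_0$. Since this point has norm less than one, the set $S=\{Z\in\mathcal A''\mid\|Z\|=1\}$ is homeomorphic to a sphere of dimension $D-1$.

Each $Z\in S$ has a simple largest singular value. Its leading singular vectors therefore define a continuous map

$$S\longrightarrow \mathcal R=\{uv^{\mathrm H}\mid \|u\|=\|v\|=1\}.$$

This map is injective. Indeed, if two different points have the same image $uv^{\mathrm H}$, then in suitable coordinates the line through them is $\operatorname{diag}(1,Z'+t\Delta)$, with $\|Z'\|<1$ and $\Delta\ne0$. Such a line meets $\mathcal C$.

Now $\mathcal R$ is a connected closed manifold of dimension $(\beta a-1)+(\beta b-1)-(\beta-1)=D-1$. By invariance of domain and compactness, the map is a homeomorphism. However, $W\mapsto[WW^{\mathrm H},0]$ retracts $\mathcal R$ onto a copy of the projective space of $\mathcal F^a$. Thus $H^\beta(\mathcal R;\mathbb Z_2)\neq0$, which is impossible for a sphere of dimension $D-1>\beta$. □

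The codimension in Theorem 2.1 cannot be increased, for any $p,q,s$.

**Example 2.1.** With $X_{11}$ of order $s$, consider

$$\mathcal A=\left\{\begin{bmatrix}X_{11}&X_{12}\\X_{21}&0\end{bmatrix}\;\middle|\;\operatorname{Re}\operatorname{tr}X_{11}=s-\tfrac14\right\}.$$

This space has real codimension $\beta(p-s)(q-s)+1$ and meets the interior of $\mathcal B$. Every row and column of $X\in\mathcal A\cap\mathcal B$ has length at most one, so

$$\|X\|_F^2\le 2s-\|X_{11}\|_F^2\le 2s-\frac{(s-1/4)^2}{s}<s+1.$$

Hence $X$ has at most $s$ unit singular values.

The situation changes for subspaces through the origin. Let $g_{\mathcal F}(p,q,s)$ be the largest dimension of a subspace of $\mathcal F^{p\times q}$ in which every nonzero matrix satisfies $\sigma_1>\sigma_{s+1}$. Theorem 2.1 gives $g_{\mathcal F}(p,q,s)<s(p+q-s)$.

**Example 2.2.** The matrices whose last $p-s$ rows vanish have $\sigma_{s+1}=0$. Therefore $g_{\mathcal F}(p,q,s)\ge sq$.

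Call an integer $N\ge p$ *admissible* if it is a power of two when $\mathcal F=\mathbb R$, or a power of any prime when $\mathcal F=\mathbb C$. Let $\hat q$ be the least integer that is at least $q$ and has an admissible divisor. In particular, $\hat q=q$ for every $p\le q$ when $q$ is a power of two, or when $\mathcal F=\mathbb C$ and $q$ is a prime power. The following is our main result.

**Theorem 2.2.** *For all $1\le s<p\le q$,*

$$sq\le g_{\mathcal F}(p,q,s)\le s\hat q. \tag{2}$$

*Moreover, $g_{\mathcal F}(p,q,s)=sq$ in each of the following cases:*

(i) $\hat q=q$;

(ii) $s=1$;

(iii) $q\ge2p^4$.

*Finally, $g_{\mathbb C}(p,q,s)/(sq)\to1$ as $q\to\infty$, uniformly in $p$ and $s$.*

We first explain the idea. Rank reduction freezes both the left and the right singular vectors already found, at a cost of about $p+q$ dimensions for each pair. Example 2.1 shows that an argument valid for affine subspaces cannot avoid this cost. A linear subspace, however, is invariant under scalars, so we can work in its projective space. If no matrix has $\sigma_1=\sigma_{s+1}$, this projective space is covered by the $s$ open sets $\{\sigma_j>\sigma_{j+1}\}$. On the $j$th set, the truncated singular value decomposition is continuous and has constant rank $j$. We shall see that such a set accounts for at most $\hat q$ dimensions, whatever the value of $j$. Case (iii) needs a different argument, based on the convex hull of the matrices $XX^{\mathrm H}$.

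Fix an admissible divisor $N$ of $\hat q$, and let $\ell$ be the prime dividing $N$. Cohomology will have coefficients in the field $\mathbb Z_\ell$ with $\ell$ elements. For an $\mathcal F$-line bundle $\xi$ over a manifold, let $e(\xi)\in H^\beta$ be its first Stiefel–Whitney class if $\mathcal F=\mathbb R$, and its first Chern class modulo $\ell$ if $\mathcal F=\mathbb C$. We use four standard facts (see Hatcher [10] and Husemoller [12]).

(a) One has $e(\xi\otimes\eta)=e(\xi)+e(\eta)$. If $\xi\otimes\mathcal F^k$ has a nowhere zero section, then $e(\xi)^k=0$.

(b) Let $\mathcal L$ have dimension $D$, let $\gamma$ be the tautological line bundle over its projective space $P(\mathcal L)$, and put $w=e(\gamma)$. Then $H^*(P(\mathcal L))=\mathbb Z_\ell[w]/(w^D)$.

(c) For a vector bundle $E$ of positive rank over $\Omega$, the projection from its projective bundle $P(E)$ induces an injection $H^*(\Omega)\to H^*(P(E))$.

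(d) If open sets $\Omega_1,\dots,\Omega_k$ cover a space, and each class $c_i$ restricts to zero on $\Omega_i$, then $c_1\cdots c_k=0$.

**Lemma 2.1.** *Let $\mathcal L$ be a finite-dimensional vector space over $\mathcal F$, and let $\Omega\subseteq P(\mathcal L)$ be open. Suppose that $f$ is a continuous map into $\mathcal F^{p\times q}$, defined on the nonzero vectors representing points of $\Omega$. Suppose also that $f$ has constant rank $j\ge1$ and that $f(zX)=zf(X)$ for all nonzero $z\in\mathcal F$. Then $w^{\hat q}$ restricts to zero on $\Omega$.*

*Proof.* By homogeneity, $X\otimes v\mapsto f(X)v$ is a well-defined bundle map from $\gamma\otimes\mathcal F^q$ to the trivial bundle $\mathcal F^p$ over $\Omega$. It has constant rank, so its image $E$ is a subbundle of $\mathcal F^p$. The bundle $E$ is also isomorphic to the orthogonal complement of the kernel, which is a subbundle of $\gamma\otimes\mathcal F^q$.

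Pull these bundles back to $P(E)$, and let $\xi\subseteq E$ be the tautological line bundle there. Then $\xi$ embeds in both $\mathcal F^p$ and $\gamma\otimes\mathcal F^q$. These embeddings are nowhere zero sections of $\xi^*\otimes\mathcal F^p$ and $\xi^*\otimes\gamma\otimes\mathcal F^q$. With $x=e(\xi^*)$, fact (a) gives

$$x^p=0,\qquad (x+w)^q=0. \tag{3}$$

The classes $x$ and $w$ commute, because either $\ell=2$ or they have even degree. Since $N$ is a power of $\ell$ and $N\ge p$,

$$(x+w)^N=x^N+w^N=w^N.$$

Raising this identity to the power $\hat q/N$ and using $\hat q\ge q$, we obtain $w^{\hat q}=(x+w)^{\hat q}=0$ on $P(E)$. The lemma follows from (c). □

The lemma allows us to close any $s$ prescribed gaps.

**Proposition 2.1.** *Let $J\subseteq\{1,\dots,p-1\}$ have $s$ elements, and let $\mathcal L\subseteq\mathcal F^{p\times q}$ be a subspace with $\dim\mathcal L>s\hat q$. Then some nonzero $X\in\mathcal L$ satisfies $\sigma_j(X)=\sigma_{j+1}(X)$ for all $j\in J$.*

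*Proof.* Otherwise $P(\mathcal L)$ is covered by the open sets

$$\Omega_j=\{[X]\mid\sigma_j(X)>\sigma_{j+1}(X)\},\qquad j\in J.$$

For $[X]\in\Omega_j$, let $\Pi_j(X)$ be the spectral projector of $XX^{\mathrm H}$ belonging to its $j$ largest eigenvalues. The gap makes $\Pi_j$ well defined and continuous, and $\Pi_j(zX)=\Pi_j(X)$ for $z\ne0$. Since $\sigma_j(X)>0$, the matrix $f_j(X)=\Pi_j(X)X$ has rank exactly $j$. By Lemma 2.1, $w^{\hat q}$ vanishes on every $\Omega_j$. Fact (d) gives $w^{s\hat q}=0$ on $P(\mathcal L)$, contradicting (b). □

*Proof of Theorem 2.2.* Example 2.2 and Proposition 2.1, with $J=\{1,\dots,s\}$, give (2) and hence case (i). When $\mathcal F=\mathbb C$, the number $\hat q$ is at most the least prime not smaller than $q$. The prime number theorem then gives the last assertion.

*Case* (ii). Suppose that $\dim\mathcal L>q$ and that $\sigma_1>\sigma_2$ on $\mathcal L\setminus\{0\}$. Apply the proof of Lemma 2.1 to $f_1$. Here $\Omega_1=P(\mathcal L)$ and $E$ is a line bundle, so $P(E)=P(\mathcal L)$. By (b), $x=cw$ for some $c\in\mathbb Z_\ell$, and neither $w^p$ nor $w^q$ is zero. The two equations in (3) now give $c=0$ and $c+1=0$, a contradiction.

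*Case* (iii). Let $\dim\mathcal L>sq$ and put $k=2p^2$, so that $q\ge p^2k$. For a nonzero subspace $\mathcal M\subseteq\mathcal L$, define

$$\mathcal G(\mathcal M)=\operatorname{conv}\{XX^{\mathrm H}\mid X\in\mathcal M,\ \|X\|_F=1\}.$$

Call $\mathcal M$ *large* if its codimension in $\mathcal L$ is at most $k$, and consider the convex cone

$$\mathcal K=\bigcap_{\mathcal M\text{ large}}\mathbb R_+\,\mathcal G(\mathcal M).$$

Intersections of this type occur in Li and Poon's work on joint numerical ranges [13]. For a subspace $V\subseteq\mathcal F^p$, put

$$\mathcal L_V=\{X\in\mathcal L\mid u^{\mathrm H}X=0\text{ for all }u\in V\}.$$

Then $\dim\mathcal L_V>(s-\dim V)q$. We proceed in three steps.

*Step 1. If $\dim V<s$, some nonzero $G'\in\mathcal K$ vanishes on $V$.* We argue as in the centerpoint theorem. For large $\mathcal M$, the sets $\mathcal G(\mathcal M\cap\mathcal L_V)$ are compact and convex. They lie in the affine space of symmetric or Hermitian matrices of trace one, whose real dimension is at most $p^2-1$. Since $\dim\mathcal L_V>p^2k$, any $p^2$ large subspaces have a common nonzero element in $\mathcal L_V$. Hence any $p^2$ of these sets intersect. By Helly's theorem they all contain a common point $G'$, which has the required properties.

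*Step 2. There are $G\in\mathcal K$, $Y\in\mathcal L$, and $t\ge0$ such that the largest eigenvalue of $G+t^2YY^{\mathrm H}$ equals one and has multiplicity at least $s+1$.* Among all $G\in\mathcal K$ with $G\preceq I$, choose one for which $V=\ker(I-G)$ has the largest dimension. Such matrices exist because $0\in\mathcal K$.

Suppose that $\dim V<s$. Take $G'$ from Step 1 and the largest $\tau\ge0$ with $G+\tau G'\preceq I$. Both $G$ and $G'$ leave $V^\perp$ invariant, and $G'$ is nonzero there. Thus $G+\tau G'\in\mathcal K$ fixes $V$ pointwise and also fixes a nonzero vector of $V^\perp$. This contradicts the choice of $G$.

We may therefore choose $V_0\subseteq V$ of dimension $s$, and then a nonzero $Y\in\mathcal L_{V_0}$. Let $t\ge 0$ be the largest number with $G+t^2YY^{\mathrm H}\preceq I$. As before, this matrix fixes $V_0$ pointwise and a nonzero vector of $V_0^\perp$.

*Step 3. There is $X\in\mathcal L$ with $XY^{\mathrm H}=0$ and $XX^{\mathrm H}=G$.* The subspace $\mathcal M_0=\{X\in\mathcal L\mid XY^{\mathrm H}=0\}$ has codimension at most $p^2$. Let $X$ minimize the coercive function $\|G-XX^{\mathrm H}\|_F$ over $\mathcal M_0$, and put $R=G-XX^{\mathrm H}$. Optimality under rescaling of $X$ gives $R\cdot XX^{\mathrm H}=0$, so $R\cdot G=\|R\|_F^2$.

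The subspace $\mathcal M=\{Z\in\mathcal M_0\mid ZX^{\mathrm H}=0\}$ is large, and so $G\in\mathbb R_+\mathcal G(\mathcal M)$. If $R\ne0$, it follows that $R\cdot ZZ^{\mathrm H}>0$ for some $Z\in\mathcal M$. The residual at $X+\epsilon Z\in\mathcal M_0$ is $R-\epsilon^2ZZ^{\mathrm H}$, which has smaller Frobenius norm than $R$ for small $\epsilon>0$. Hence $R=0$.

Finally,

$$(X+tY)(X+tY)^{\mathrm H}=G+t^2YY^{\mathrm H}.$$

By Step 2, the matrix $X+tY\in\mathcal L$ has $\sigma_1=\dots=\sigma_{s+1}=1$. □

Thus, in cases (i)–(iii), the dimension $s(p+q-s)+1$ given by the face count can be lowered by exactly $s(p-s)$ for linear subspaces.

**3. Connections and extensions.** Flanders' theorem produces a matrix of rank at least $s+1$, but gives no lower bound on $\sigma_{s+1}/\sigma_1$. Theorem 2.2 makes this ratio equal to one. In particular, rank may be replaced by the stable rank $\|X\|_F^2/\|X\|^2$.

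**Corollary 3.1.** *Let $1\le s<p\le q$, and assume one of* (i)–(iii) *in Theorem 2.2. Every subspace of $\mathcal F^{p\times q}$ of dimension greater than $sq$ contains a nonzero $X$ with $\|X\|_F^2\ge(s+1)\|X\|^2$. This fails for some subspace of dimension $sq$.*

This has an interpretation in quantum information. A unit vector in $\mathbb C^p\otimes\mathbb C^q$ is a matrix of Frobenius norm one. By Nielsen's theorem [14], local operations and classical communication can convert it with certainty into a maximally entangled state of Schmidt rank $s+1$ exactly when $\sigma_1^2\le1/(s+1)$. Under the hypotheses of Corollary 3.1, the least dimension that guarantees such a vector in a subspace is therefore $sq+1$.

Duality gives a lower bound on the rank of solutions in nuclear norm minimization that holds for every choice of independent measurements. Write $\|Z\|_*=\sum_i\sigma_i(Z)$.

**Corollary 3.2.** *Under the hypotheses of Corollary 3.1, let $A_1,\dots,A_m\in\mathcal F^{p\times q}$ be linearly independent, with $m>sq$. For some $b\in\mathcal F^m$, the problem*

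$$\min\{\|Z\|_*\mid\operatorname{tr}(A_i^{\mathrm H}Z)=b_i,\ i=1,\dots,m\}$$

*has an optimal solution of rank $s+1$. For $m=sq$, the $A_i$ can be chosen so that all optimal solutions, for all $b$, have rank at most $s$.*

*Proof.* Choose $X$ in the span of the $A_i$ with $\sigma_1=\dots=\sigma_{s+1}=1$. Let $u_i,v_i$ be corresponding singular vectors, and put $W=\sum_{i\le s+1}u_iv_i^{\mathrm H}$ and $b_i=\operatorname{tr}(A_i^{\mathrm H}W)$. Every feasible $Z$ satisfies

$$\|Z\|_*\ge X\cdot Z=X\cdot W=s+1=\|W\|_*,$$

so $W$ is optimal.

For the second assertion, let the constraints prescribe the block $Z_1$ formed by the first $s$ rows, and let $Z_2$ be the remaining block. Then $\|Z\|_*=\operatorname{tr}\big((Z_1^{\mathrm H}Z_1+Z_2^{\mathrm H}Z_2)^{1/2}\big)$, which is minimized only at $Z_2=0$. □

We now return to the setting of [2]. Let $\mathcal{SF}^n$ be the real vector space of symmetric or Hermitian matrices of order $n$. Its dimension is $d_{\mathcal F}(n)=n+\beta\binom n2$. For $1\le s\le n-2$, the Friedland–Loewy theorem (Theorem 3.5 of [2]) states that every real subspace of dimension

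$$D_0=d_{\mathcal F}(n)-d_{\mathcal F}(n-s)=\beta s(n-s)+d_{\mathcal F}(s)$$

contains a nonzero matrix with multiplicity at least $s+1$ at one end of its spectrum. When $n$ is a power of two, the other end can be obtained as well, at an additional cost independent of $n$.

**Theorem 3.1.** *Let $1\le s\le n/2-1$, and let $\hat n$ be the least power of two with $\hat n\ge n$. Every real subspace $\mathcal L\subseteq\mathcal{SF}^n$ of dimension greater than $s(\beta\hat n+1)$ contains a nonzero matrix whose largest and smallest eigenvalues both have multiplicity at least $s+1$. In particular, dimension $D_0+s^2+s+1$ suffices when $n$ is a power of two.*

*Proof.* Order the eigenvalues decreasingly, and put $\delta_j(X)=\lambda_j(X)-\lambda_{j+1}(X)$. We seek $X\ne0$ with $\delta_j(X)=\delta_j(-X)=0$ for $j=1,\dots,s$. If none exists, the real projective space $P(\mathcal L)$ is covered by the $2s$ open sets

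$$\Omega_j=\{[X]\mid\delta_j(X)>0,\ \delta_j(-X)>0\},\qquad \Omega_j'=\{[X]\mid\delta_j(X)\ne\delta_j(-X)\}.$$

We use coefficients in $\mathbb Z_2$. Each point of $\Omega_j'$ has a unique unit representative with $\delta_j(X)>\delta_j(-X)$. This choice trivializes $\gamma$, so $w$ vanishes on $\Omega_j'$.

Over $\Omega_j$, let $Q_j(X)$ be the spectral projector belonging to the $j$ largest eigenvalues of $X$, and define

$$f(X)=\|X\|\,\big(Q_j(X)-Q_j(-X)\big).$$

This map is continuous and satisfies $f(zX)=zf(X)$ for real $z\ne0$. Since $2j\le n$, the two projectors have orthogonal ranges. As a real linear operator, $f(X)$ therefore has order $\beta n$ and rank $2\beta j$. Lemma 2.1, applied over $\mathbb R$ with $p=q=\beta n$, shows that $w^{\beta\hat n}$ vanishes on $\Omega_j$.

By (d), $w^{s(\beta\hat n+1)}=0$ on $P(\mathcal L)$, contradicting (b). The last assertion follows from

$$s(\beta n+1)+1-D_0=\beta s^2-d_{\mathcal F}(s)+s+1\le s^2+s+1.\qquad\square$$

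The next example shows that, when $n$ is a power of two, the bound is within $s^2+s+1$ of the optimum and is sometimes exact.

**Example 3.1.** As Friedland and Loewy [8] showed, dimension $D_0-1$ is insufficient even for one end. To see this, take the matrices of trace zero whose leading principal block of order $n-s$ vanishes. An eigenspace of dimension $s+1$ contains a nonzero vector supported on the first $n-s$ coordinates, so its eigenvalue is zero. If that eigenvalue is extreme, the matrix is semidefinite with trace zero, and hence is zero.

For exactness, let $\mathcal F=\mathbb R$, let $n\ge4$ be a power of two, and put $s=n/2-1$. The symmetric matrices of trace zero whose last row and column vanish form a space of dimension $\binom n2-1=s(n+1)$. A nonzero member with both extreme eigenvalues of multiplicity at least $n/2$ would have spectrum $\{c,-c\}$ with $c\ne0$. This is impossible, because every member is singular.

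Two questions remain open. First, we conjecture that $g_{\mathcal F}(p,q,s)=sq$ for all sizes. We have proved this only in cases (i)–(iii); for instance, our bounds give $12\le g_{\mathbb C}(6,6,2)\le14$. Second, the proof of Proposition 2.1 is nonconstructive. We do not know whether the matrices it provides can be approximated in polynomial time, as Ai, Huang, and Zhang [2] did for those of Friedland and Loewy.

**References**

[1] Agrachev, A. A. 2011. On the space of symmetric operators with multiple ground states. *Funct. Anal. Appl.* **45** 241–251.

[2] Ai, W., Y. Huang, S. Zhang. 2008. On the low rank solutions for linear matrix inequalities. *Math. Oper. Res.* **33** 965–975.

[3] Au-Yeung, Y.-H., Y. T. Poon. 1979. A remark on the convexity and positive definiteness concerning Hermitian matrices. *Southeast Asian Bull. Math.* **3** 85–92.

[4] Barvinok, A. 1995. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.* **13** 189–202.

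[5] Barvinok, A. 2001. A remark on the rank of positive semidefinite matrices subject to affine constraints. *Discrete Comput. Geom.* **25** 23–31.

[6] Bohnenblust, F. 1948. Joint positiveness of matrices. Unpublished manuscript.

[7] Flanders, H. 1962. On spaces of linear transformations with bounded rank. *J. London Math. Soc.* **37** 10–16.

[8] Friedland, S., R. Loewy. 1976. Subspaces of symmetric matrices containing matrices with a multiple first eigenvalue. *Pacific J. Math.* **62** 389–399.

[9] Friedland, S., J. W. Robbin, J. H. Sylvester. 1984. On the crossing rule. *Comm. Pure Appl. Math.* **37** 19–37.

[10] Hatcher, A. 2002. *Algebraic Topology*. Cambridge University Press, Cambridge, UK.

[11] Hopf, H. 1941. Ein topologischer Beitrag zur reellen Algebra. *Comment. Math. Helv.* **13** 219–239.

[12] Husemoller, D. 1994. *Fibre Bundles*, 3rd ed. Springer, New York.

[13] Li, C.-K., Y.-T. Poon. 2008. Quantum error correction and generalized numerical ranges. arXiv:0812.4772.

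[14] Nielsen, M. A. 1999. Conditions for a class of entanglement transformations. *Phys. Rev. Lett.* **83** 436–439.

[15] Pataki, G. 1998. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* **23** 339–358.

[16] Recht, B., M. Fazel, P. A. Parrilo. 2010. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Rev.* **52** 471–501.

[17] Song, M., Y. Xia. 2024. Linear programming on the Stiefel manifold. *SIAM J. Optim.* **34** 718–741.

[18] Sylvester, J. 1986. On the dimension of spaces of linear transformations satisfying rank conditions. *Linear Algebra Appl.* **78** 1–10.
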